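# How Much Can Memory Accelerate Friedkin–Johnsen Dynamics? A Cycle–Tree Dichotomy for Undirected Networks with Self-Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen model with memory (FJ-MM), each influence weight is split among the current and past opinions of a neighbor. Such memory never decreases the dominant eigenvalue. We determine how far it can decrease all the others when the total weights are fixed and any finite memory depth is allowed. We consider connected undirected networks with positive self-weights and positive susceptibilities. If the network has a cycle, the infimum of the second largest eigenvalue modulus is zero. If it is a tree, the infimum is the smallest spectral radius left after deleting two adjacent agents from the memoryless system. If there is a cycle and the susceptibilities are all below one or all equal to one, opinions started at their innate values can be made to approach their usual limit with an arbitrarily small convergence factor. Under the same condition on susceptibilities, second-hop influence extends this conclusion to trees. All updates are time-invariant convex combinations. The results are asymptotic and give no bound on the memory depth or the transient.

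## 1. Introduction

Many models of opinion formation rest on repeated averaging over a graph. Their equilibria are well understood. Less is known about how their speed depends on the graph, especially when agents also respond to opinions expressed in the past.

### The Friedkin–Johnsen Model with Memory

In the Friedkin–Johnsen (FJ) model [1], an agent combines an innate opinion with an average of current opinions. Raineri, Zino and Proskurnikov [2] added memory and delayed multi-hop influence, building on [3]. The stability and equilibrium of their FJ-MM model are those of a memoryless *comparison model*, obtained by summing the weights over all lags. For one-step memory, they showed that the spectral radius is at least that of the comparison model, and concluded that memory slows convergence. They left open the relation between the rate and the network.

In consensus algorithms, memory is a familiar means of acceleration [4–6], but these schemes generally use negative coefficients. Sarlette [5] proved that one memory slot gives the best worst-case guarantee for symmetric maps when agents share their coefficients. He also noted that a nonnegativity constraint removes the gain. Finite-time consensus is possible with signed combinations of past values [7], or with time-varying stochastic matrices [8]. None of these devices is available in the FJ-MM model, although delays are known to remove periodic oscillations [9].

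### The Problem Under Study

The spectral radius need not be the observed rate. In the DeGroot case it equals one, and the next eigenvalue governs consensus. With innate opinions, the initial condition proposed in [2] may leave the dominant mode unexcited. We therefore ask: **among all FJ-MM models with a given comparison model, how fast is the fastest?**

This is an inverse eigenvalue problem for nonnegative polynomial matrices. The realization theorems of Boyle and Handelman [10] and Kim, Ormes and Roush [11] leave the graph and weights free. Here both are prescribed, and only the lags can be chosen.

### Structure and Contributions of the Paper

Section 2 defines the problem, assuming strong connectivity, positive self-weights and positive susceptibilities. Section 3 reduces the removal of eigenvalues to a sign condition on the positive real axis. Section 4 relates this condition to the graph.

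Section 5 contains the main results. Theorem 1 gives the infimum of the second eigenvalue modulus on every undirected network, and an upper bound on directed ones. Theorem 2 determines exactly when, on an undirected network, the convergence factor from the innate opinions can be made arbitrarily small. Section 6 lists what remains open.

## 2. Model Definition and Framework

### 2.1 Preliminaries and Notation

Let $\mathcal V=\{1,\dots,n\}$, and let $e_i$ be the unit row vectors. For a matrix $M$, we write $M_i$ for its $i$th row, $M[S,T]$ for a block and $M[S]$ for a principal submatrix. The spectral radius is $\rho(M)$. An empty matrix has spectral radius $0$ and determinant $1$. Inequalities are entrywise, and distances between matrices are measured by the largest absolute entry.

We use the following consequences of Perron–Frobenius theory [15]. Let $M\ge0$ be irreducible with $\rho(M)=1$. Then $\operatorname{adj}(I-M)$ is positive, and its rows are multiples of the left Perron vector. If $|M'|\le M$ and $|M'|\ne M$, then $\rho(M')<1$. In particular, proper principal submatrices of $M$ have spectral radius below one.

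We also use Mergelyan's theorem [16]. If $K\subset\mathbb C$ is compact with connected complement, every continuous function on $K$ that is holomorphic in its interior is a uniform limit of polynomials. For conjugation-symmetric data, the polynomials can be taken real.

### 2.2 The FJ-MM Model and Its Rates

**Assumption 1.** Throughout, $n\ge2$, the matrix $W$ is stochastic and irreducible with positive diagonal, and $\Lambda=\operatorname{diag}(\lambda_i)$ with $0<\lambda_i\le1$.

The graph $\mathcal G$ has an arc $(i,j)$ whenever $j\in\mathcal N_i:=\{j:w_{ij}>0\}$. It is *undirected* if every arc has a reverse arc. The weights need not be symmetric. The terms *edge*, *tree* and *cycle* ignore loops, and a cycle has at least three vertices. A *directed cycle* may have two vertices, so every edge gives one.

Put $\bar A=\Lambda W$. Let $\pi$ be the stationary row vector of $W$, and put $\omega=\pi\Lambda^{-1}$.

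**Definition 1.** A *splitting* is a finite sequence of nonnegative matrices $W^{(1)},\dots,W^{(L)}$ with sum $W$. Its FJ-MM model is
$$x(t+1)=\Lambda\sum_{\ell=1}^L W^{(\ell)}x(t-\ell+1)+(I-\Lambda)s. \tag{1}$$

Let $\rho_2$ be the second largest eigenvalue modulus, counted with multiplicity, of the block companion matrix of (1). Following [2, Remark 1], set $x(t)=s$ for $t\le0$, and define the *convergence factor*
$$\gamma=\sup_{s\in\mathbb R^n}\ \limsup_{t\to\infty}\|x(t)-x(t-1)\|^{1/t}.$$
When $\gamma<1$, it is also the worst-case exponential factor with which $x(t)$ approaches its limit.

**Example 1.** Take $\Lambda=I$ and
$$x_1(t+1)=\tfrac12x_1(t)+\tfrac12x_2(t),\qquad x_2(t+1)=\tfrac12x_2(t)+\tfrac14x_1(t-1)+\tfrac14x_2(t-1).$$
The comparison model has $\gamma=1/4$. The model with memory reaches consensus at $t=2$.

We identify a splitting with the polynomial matrix $A$ below, and put
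$$A(z)=\Lambda\sum_\ell W^{(\ell)}z^\ell,\qquad D(z)=\det(I-A(z)).$$
The nonzero eigenvalues of the companion matrix are the reciprocals of the zeros of $D$.

The function $\rho(A(r))$ is strictly increasing for $r>0$, and $A(r)\ge r\bar A$ for $r\ge1$. Hence there is a unique $z_0\in[1,1/\rho(\bar A)]$ with $\rho(A(z_0))=1$. We call it the *Perron zero*. For $R>z_0$, a splitting is *$R$-clear* if $z_0$ is a simple zero of $D$ and its only zero in $|z|\le R$. In that case $\rho_2<1/R$.

**Lemma 1.**

1. If $r>0$, $D(r)=0$ and $\omega A(r)\ne\omega$, then $\gamma\ge1/r$.
2. If $A$ is $R$-clear and $\omega A(z_0)=\omega$, then $\gamma<1/R$.

*Proof.* Let $y(z)=\sum_{t\ge1}(x(t)-x(t-1))z^t$. Taking differences in (1) gives
$$(I-A(z))\,y(z)=z\Lambda(W-I)s. \tag{2}$$
If $\gamma<1/r$, this holds at $z=r$ for every $s$. Every left null vector of $I-A(r)$ then annihilates $\Lambda(W-I)$, so it is a multiple of $\omega$. This proves the first statement.

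For the second, the rows of $\operatorname{adj}(I-A(z_0))$ are multiples of $\omega$. Thus the numerator of
$$y(z)=z\operatorname{adj}(I-A(z))\Lambda(W-I)s/D(z)$$
vanishes at $z_0$, and $y$ has no pole in $|z|\le R$. ∎

### 2.3 Regular Splittings

A splitting is *regular* if $W^{(2)},W^{(3)},W^{(4)}$ are positive on every arc. Then $|a_{ij}(z)|<a_{ij}(z_0)$ on every arc whenever $|z|\le z_0$ and $z\ne z_0$. Also $D'(z_0)<0$, because the adjugate is positive. So a regular splitting is $r$-clear for all $r>z_0$ close enough to $z_0$.

Given $z_0$, put
$$\chi(z)=z^2(z-1)(z-z_0).$$
Write $f\equiv g$ if $(f-g)/\chi$ is holomorphic near the roots of $\chi$. Suppose that $\tilde A\equiv A$ is a polynomial matrix with nonnegative coefficients, supported on the arcs. Then $\tilde A$ is a splitting with the same $W^{(1)}$, the same Perron zero and the same value there. If $z_0=1$, the derivative at $1$ is also preserved.

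**Remark 1 (Corrections).** If $f_N\to0$ uniformly near the roots of $\chi$, the Hermite interpolant $p_N\equiv f_N$ of degree at most three also tends to zero. Subtracting the interpolant of the error therefore makes an approximation exact modulo $\chi$, at a cost tending to zero. We call this *correcting* the approximation. If the error is $O(z^2)$, only the coefficients of $z^2$ and $z^3$ change.

## 3. A Real Criterion for Removing Eigenvalues

We start with a positivity lemma in the spirit of Pólya's multiplier theorem [13]. Let
$$E_N(z)=\exp\Big(\sum_{k=1}^N\frac{z^k}{k}\Big)=\sum_{m\ge0}a_mz^m.$$
This function has no zeros, its coefficients are positive, and $a_m=1$ for $m\le N$. It converges to $1/(1-z)$ locally uniformly in $|z|<1$.

Bender and Canfield [14] proved the following. If $1,X_1,X_2,\dots$ is a nonnegative log-concave sequence without internal zeros, then the coefficients of $\exp(\sum_k X_kz^k/k)$ satisfy
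$$a_{m-1}a_{m+1}\le a_m^2\le\frac{m+1}{m}\,a_{m-1}a_{m+1}. \tag{3}$$
In particular, (3) holds for $E_N$.

**Lemma 2.** Let $q=\sum_jq_jz^j$ be a real polynomial of degree $d$. Suppose that $q>0$ on $[1,\infty)$ and $\sum_{j\le m}q_j>0$ for all $m\ge2$. Let $q^{(N)}\to q$ be real polynomials of degree at most $d$. For large $N$, all coefficients of $E_Nq^{(N)}$ of order at least two are positive.

*Proof.* For $2\le m\le N$, the coefficient of $z^m$ is a partial sum of the coefficients of $q^{(N)}$. There are only finitely many such sums, and their limits are positive.

Put $\xi_m=a_{m-1}/a_m$. By (3), $\xi_m$ is nondecreasing and $\xi_m/m$ is nonincreasing. Also $\xi_1=1$. For $m>N>d$ and $0\le j\le d$, it follows that
$$(1-d/N)^d\,\xi_m^j\le a_{m-j}/a_m\le\xi_m^j.$$
The coefficient of $z^m$, divided by $a_m$, is therefore
$$q(\xi_m)+o(1)\sum_{j\le d}\xi_m^j$$
as $N\to\infty$, uniformly in $m>N$. This is positive, since $q(\xi)/\sum_{j\le d}\xi^j$ is bounded away from zero on $[1,\infty)$. ∎

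Call a real matrix *good* if its $(1,j)$ cofactor is positive for some $j\in\mathcal N_1$. Equivalently, its first row can be replaced by a nonpositive row, supported on $\mathcal N_1$, that makes the determinant negative. Goodness is an open condition. It does not depend on the first row and is preserved by positive row scalings.

The next proof combines a Bézout identity with a zero-free function, an idea familiar from strong stabilization [12]. Lemma 2 then restores nonnegative coefficients.

**Proposition 1.** Let $A$ be regular and $R>z_0$. If $I-A(r)$ is good for all $r\in[z_0,R]$, there is an $R$-clear splitting $\tilde A\equiv A$.

*Proof.* Let $C(z)=(C_j(z))_{j\in\mathcal N_1}$ be the vector of first-row cofactors of $I-A(z)$.

*Step 1: making the cofactors coprime.* Let $T$ be a matrix with an independent variable on each arc. The polynomial $\det(I-T)$ is irreducible. Indeed, it has degree one in the variables of each row, and in those of each column. In any factorization, the variables of one row or column therefore belong to one factor. Every variable occurs, and the loops and connectivity force all of them into the same factor.

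This polynomial does not divide $\det(I-T[\mathcal V\setminus\{1\}])$. Their common zero set $Z$ thus has complex codimension at least two. The matrices
$$(T-A(z))/\chi(z),\qquad T\in Z,\quad\chi(z)\ne0,$$
consequently lie in a proper algebraic subset. Choose a small real matrix $Y$, supported on the arcs, outside this subset. Replacing $A$ by $A+\chi Y$ preserves the hypotheses.

Now $D$ and $C_1$ have no common zero away from the roots of $\chi$. At those roots, $C_1>0$. Since $D$ is a combination of the $C_j$, the cofactors have no common zero. So $\phi\cdot C=1$ for some real polynomial vector $\phi$. From now on, only the first row changes.

*Step 2: adding a geometric tail.* Let $p$ be the first row of $I-A$, restricted to $\mathcal N_1$. Choose $r\in(z_0,R)$ so close to $z_0$ that $A$ is $r$-clear and $C(r)>0$. Then $D(r)<0$. For small $\varepsilon>0$, put
$$b^0(z)=(1-z/r)p(z)-\varepsilon\chi(z)\mathbf1.$$
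For $m\ge4$, the coefficient of $z^m$ in $\chi(z)/(1-z/r)$ is $\chi(r)r^{-m}>0$. Regularity handles $m=2,3$. Hence, for some $c>0$,
$$r^m[z^m]\frac{b^0_j(z)}{1-z/r}\le-c\qquad(m\ge2,\ j\in\mathcal N_1), \tag{4}$$
where $[z^m]$ denotes a coefficient. Also $b^0(r)<0$.

Consider $b^0\cdot C=(1-z/r)D-\varepsilon\chi\sum_jC_j$. By Rouché's theorem, for small $\varepsilon$ it has exactly two zeros in a disc slightly larger than $|z|\le r$. One is $z_0$. The other is real and close to $r$. It exceeds $r$, because $(1-z/r)D$ is increasing at $r$ and $(b^0\cdot C)(r)<0$.

Fix such an $\varepsilon$. Choose $r'\in(r,R)$ so that $b^0<0$ on $[r,r']$ and the simple zero $z_0$ is the only zero of $b^0\cdot C$ in $|z|\le r'$.

*Step 3: removing the other zeros.* Let $K=\{|z|\le r'\}\cup[r',R]$. For each $\xi\in[r',R]$, goodness says that the convex set
$$\{b<0:\ b\cdot C(\xi)<0\}$$
is nonempty. Each of its elements remains admissible for nearby $\xi$. By a partition of unity, we can redefine $b^0$ on $(r',R]$ so that it is continuous on $K$ and takes values in these sets.

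By Mergelyan's theorem and Remark 1, there is a real polynomial vector $b^1\equiv b^0$ arbitrarily close to $b^0$ on $K$. By Rouché's theorem, $b^1\cdot C=(z_0-z)Q$ with $Q$ nonzero on $K$. The set $K$ is star-shaped and $Q(0)>0$. So $Q$ has a holomorphic logarithm near $K$ that is real on the real axis.

Approximate this logarithm on $K$ by a real polynomial $h\equiv\log Q$, and set
$$b^2=b^1+(z_0-z)(e^h-Q)\phi.$$
The vector $b^2\equiv b^0$ is entire, is as close as we wish to $b^0$ on $K$, and satisfies $b^2\cdot C=(z_0-z)e^h$.

Replace $b^2$ by a corrected Taylor polynomial of high degree. Its entries are negative on $[r,R'']$ for some $R''>R$. Choose $R'\in(R,R'')$, subtract $(z/R')^d\mathbf1$ with $d$ large, and correct again. The subtracted term is negligible on $|z|\le R$ and dominant on $[R'',\infty)$. We obtain a polynomial vector $b$ with the following properties:

- **(a)** $b\equiv(1-z/r)p$.
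- **(b)** Every $b_j$ has degree $d\ge4$ and is negative on $[r,\infty)$.
- **(c)** The simple zero $z_0$ is the only zero of $b\cdot C$ in $|z|\le R$.
- **(d)** Inequality (4) holds for $b$, with $c/2$ in place of $c$.

For (d), the left side of (4) is a partial sum of the Taylor series at the point $r$. By Cauchy's estimates, it changes by at most $\sup_K|b_j-b_j^0|/(1-r/r')$.

*Step 4: restoring nonnegativity.* By Remark 1, there are polynomial vectors $b^{(N)}\to b$ of degree $d$ such that
$$b^{(N)}\equiv\frac{b}{(1-z/r)E_N(z/r)}.$$
For large $N$, they still satisfy (c). Apply Lemma 2 to $q(z)=-b_j(rz)$, using (b) and (d). It shows that all coefficients of order at least two in
$$e_1-E_N(z/r)\,b^{(N)}(z) \tag{5}$$
are positive. By (a), this row is congruent to the first row of $A$. In particular, its coefficients of orders zero and one are unchanged.

With (5) as the first row of $A$, the determinant is $E_N(z/r)\,b^{(N)}\cdot C$. Its only zero in $|z|\le R$ is the simple zero $z_0$. Finally, fix $N$ and replace (5) by a corrected Taylor polynomial of sufficiently high degree. The coefficients remain nonnegative, and Rouché's theorem gives an $R$-clear splitting. ∎

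## 4. The Role of the Graph

### 4.1 A Finite Game on Rows

Fix a regular splitting $A^0$ with Perron zero $z_0$. Put $M=A^0(z_0)$ and $P^0=I-M$.

**Definition 2.** A *move* replaces one row $P_j$ by $cP_j-v$, where $c\ge0$ and $v\ge0$ is supported on $\mathcal N_j$. A *play* is a finite sequence of moves from $P^0$ such that the first move has $c=0$ and the determinant is negative after every move. It *captures* $U\subseteq\mathcal V$ if only rows in $U$ are moved, and at the end all rows in $U$ are nonpositive and vanish outside the columns $U$.

**Lemma 3.** Suppose that a play captures $U$, that $R>z_0$, and that $\rho(A^0(R)[\mathcal V\setminus U])<1$. Then there is an $R$-clear splitting $\tilde A\equiv A^0$.

*Proof.* Label the first agent moved as $1$. We construct a splitting to which Proposition 1 applies.

Let $P^0,\dots,P^m$ be the play. Write its final rows in $U$ as $-B_j$, and set $B_j=0$ outside $U$. Every matrix on a segment $[P^{\nu-1},P^\nu]$ is good. For $\nu=1$, only the first row changes. On later segments, the first row is nonpositive and the determinant is affine and negative.

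For $r\in[z_0,R]$, let $P^\infty(r)$ have the rows of $-B$ in $U$ and those of $I-A^0(r)$ elsewhere. It is good, since
$$\det P^\infty(r)=\det(-B[U])\det(I-A^0(r)[\mathcal V\setminus U])<0.$$
Here the second factor is positive, and the sign of the first follows from $P^\infty(z_0)=P^m$. By compactness, there is $\eta>0$ such that every matrix within $2\eta$ of these matrices or segments is good.

Replace each $c=0$ in the play by a small positive number, so that every $P^\nu$ changes by less than $\eta$. We can now write
$$P^\nu=\Gamma^\nu(P^0-Y^1-\dots-Y^\nu),$$
where $\Gamma^\nu$ is diagonal with positive diagonal entries and $Y^\nu\ge0$ is supported on the arcs. Let $\Pi$ be the polygonal path through the matrices in parentheses. It consists of row scalings of good matrices, so it has a good neighborhood.

For $r>z_0$, let $\psi_{r,N}\equiv0$ be $(z/r)^N$ minus its interpolant. The interpolant involves only $z^2$ and $z^3$, and tends to zero as $N\to\infty$. Given $\delta>0$, choose successively $z_0=r_0<r_1<\dots<r_m<R$ and
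$$A^\nu=A^{\nu-1}+\psi_{r_\nu,N_\nu}Y^\nu.$$
First choose $r_\nu$ so that $A^{\nu-1}$ varies by less than $\delta$ on $[r_{\nu-1},r_\nu]$. Then choose $N_\nu$ so large that $A^\nu$ is regular, the new monomial term is below $\delta$ on $[0,r_{\nu-1}]$, and its correction is below $\delta$ on $[0,R]$.

On $[r_{\nu-1},r_\nu]$, the factor $(r/r_\nu)^{N_\nu}$ stays in $[0,1]$ and ends at $1$. Thus $I-A^m(r)$ stays within $4m\delta$ of $\Pi$ on $[z_0,r_m]$, and is that close to its endpoint at $r_m$. For small $\delta$, these matrices are good. Moreover, for some $r''\in(r_m,R)$, the rows in $U$ of $\Gamma^m(I-A^m(r))$ are within $\eta$ of those of $-B$ on $[r_m,r'']$.

Choose $r'\in(r_m,r'')$, write $\psi=\psi_{r',N}$, and put $A=A^m+\psi(\Gamma^m)^{-1}B$. For large $N$, this splitting is regular, goodness on $[z_0,r_m]$ persists, and $1+\psi\ge1/2$ on $[0,R]$. For $j\in U$, row $j$ of $I-A(r)$ is a positive multiple of
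$$-B_j+\frac{(\Gamma^m(I-A^m(r)))_j+B_j}{1+\psi(r)}.$$
The fraction is smaller than $2\eta$ on $[r_m,r'']$ and tends to zero uniformly on $[r'',R]$. The rows outside $U$ were never changed. Comparison with $P^\infty(r)$ shows that $I-A(r)$ is good on $[r_m,R]$ as well. ∎

### 4.2 Networks with a Cycle

To *delete* agent $l$ means to replace its row by $-e_l$. Suppose that $d$ agents have been deleted and that the rows in a further nonempty set $F$ are $-B_u\le0$. Let $Q$ index the remaining rows, and suppose they agree with $I-M$ off the diagonal. When $P[Q]$ is invertible, a Schur complement gives
$$\det P=(-1)^d\det P[Q]\,\det(-X), \tag{6}$$
where
$$X=B[F]+B[F,Q]H,\qquad H=P[Q]^{-1}M[Q,F].$$
If the rows in $Q$ are untouched, then $\det P[Q]>0$. In that case $h_{vu}$ is the total weight of walks from $v$ that stay in $Q$ until a final step to $u$.

**Lemma 4.** The vertex set of any directed cycle can be captured.

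*Proof.* Write the cycle as $v_1\to\dots\to v_k\to v_{k+1}=v_1$. Replace row $v_j$ by $-e_{v_{j+1}}$ for $j=1,\dots,k$. After move $j<k$, formula (6) applies with $F=\{v_1,\dots,v_j\}$ and
$$\det(-X)=-h_{v_{j+1}v_1}<0.$$
After the last move, $\det(-X)=-1$. ∎

In an undirected graph, one cycle is enough to capture every agent.

**Lemma 5.** If $\mathcal G$ is undirected and has a cycle, then $\mathcal V$ can be captured.

*Proof.* Label the cycle $1,2,\dots,k$, with $k\ge3$. Capture $F=\{1,2\}$ by Lemma 4. Then $X$ is a $2\times2$ matrix, so $\det(-X)=\det X$. Call a position *resting* if the rows in $Q$ are untouched and
$$(B_1,B_2)=\begin{cases}(e_2,e_1),&d\text{ even},\\(e_1,e_2),&d\text{ odd}.\end{cases}$$
Resting positions have negative determinant, and the current position is resting. Let $Q_0$ be the component of $Q$ containing $3,\dots,k$.

*Step 1: making $X$ arbitrary.* Start from a resting position and pick $y\in Q_0$. Replace $B_1$ by $e_k$. Then $\det X=-h_{k2}<0$ for even $d$, and $\det X=h_{k1}>0$ for odd $d$. So the move is legal.

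Next subtract $\theta e_y$ from row $y$. The determinant of $P[Q_0]$ is affine and strictly decreasing in $\theta$. It vanishes when the irreducible nonnegative matrix $I-P[Q_0]$ reaches spectral radius one. At that point $\operatorname{adj}P[Q_0]>0$. Take $\theta$ slightly larger, so that
$$\det P[Q]<0,\qquad P[Q_0]^{-1}<0.$$
Both $1$ and $2$ have neighbors in $Q_0$, so both entries of $H_3$ and of $H_k$ are now negative. The factors $\det P[Q]$ and $\det X$ have both changed sign, and this move is legal too. We call these two moves a *push at $y$*.

After a push, the nonnegative combinations of $e_1,e_2,H_k$ fill $\mathbb R^2$, as do those of $e_1,e_2,H_3$. Either row of $X$ can therefore be given any value in one move. The real $2\times2$ matrices with a given determinant sign form a connected open set, and paths in it can be followed by small changes of one row at a time. Hence we can reach any admissible $B_1,B_2$ for which $\det X$ has sign $(-1)^d$.

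*Step 2: ordering the other agents.* List the agents outside the cycle as follows. First list those in $Q_0$, by decreasing distance within $Q_0$ from $\{3,\dots,k\}$. Then list those in the other components of $Q$, by decreasing distance from $\{1,2\}$.

Deletion in this order keeps $Q_0$ connected and keeps every other component adjacent to $\{1,2\}$. The last agent listed is adjacent to the cycle. If the list has odd length, spare this agent. We delete all the others, which are even in number.

To delete $y\in Q_0$ from a resting position, push at $y$. Move $(B_1,B_2)$ to the resting pair for $d+1$, whose determinant has the required sign $(-1)^d$. Then delete $y$. The result is again a resting position.

When these deletions are finished, push at $k$. Let $l$ be the next agent to delete. Its component contains a neighbor $v$ of some $u\in\{1,2\}$. Deleting $l$ removes walks of positive weight, so it lowers $h_{vu}$ to a value $h'<h_{vu}$. Here $h'=0$ if $l=v$.

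Let $u'$ be the other element of $\{1,2\}$, and put $\bar h=(h_{vu}+h')/2$. By Step 1, we can arrange that
$$X_{u'}=(-1)^de_{u'},\qquad X_u=H_v-\bar h e_u.$$
We realize $H_v$ by unit weight on the arc $(u,v)$, and all other terms by arcs into $\{1,2,3,k\}$. Then $\det X=(-1)^d(h_{vu}-\bar h)$, as required.

Deleting $l$ reverses the signs of both $\det X$ and $(-1)^d$, while $\det P[Q]$ stays negative. The deletion is therefore legal. It does not affect $H_3$ or $H_k$, so we can repeat it for the rest of the list.

*Step 3: capturing the cycle.* Now $d$ is even. By Step 1, move to $(B_1,B_2)=(e_k,e_1)$, for which $\det X=-h_{k2}>0$. Replace rows $k,k-1,\dots,3$ successively by $-e_{k-1},-e_{k-2},\dots,-e_2$. The first replacement removes the pushed row, so the computation in Lemma 4 shows that all these moves are legal. If no agent was spared, we are done.

*Step 4: the spared agent.* Let $l$ be spared, with neighbor $u$ on the cycle. The cycle rows form $-S$, where $S$ is a cyclic permutation matrix. Let $T=I$ if $k$ is odd. If $k$ is even, let $T$ transpose two consecutive cycle vertices other than $u$.

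In both cases, $T^{-1}S$ is a cycle of odd length $m$, possibly with a fixed point. Hence
$$\det(\alpha S+(1-\alpha)T)=\det T\,\big(\alpha^m+(1-\alpha)^m\big)\ne0\qquad(0\le\alpha\le1).$$
We can therefore pass from $-S$ to $-T$ by small legal moves.

Replace row $u$ by $-e_l$. In (6), with $F$ equal to the cycle, this multiplies $\det(-X)$ by $h_{lu}>0$. Finally, replace row $l$ by $-e_u$. The fixed point $u$ of $T$ has become the transposition $(u\,l)$. The number of permutation cycles is unchanged, so the determinant is still negative. All rows are now nonpositive. ∎

### 4.3 Trees

For a tree, define
$$\mu=\min_{\{u,v\}\text{ an edge}}\rho\big(\bar A[\mathcal V\setminus\{u,v\}]\big). \tag{7}$$
If $n\ge3$, then $0<\mu<\rho(\bar A)$. If $n=2$, then $\mu=0$.

**Lemma 6.** If $\mathcal G$ is an undirected tree and $n\ge3$, then for every splitting, $D$ has a zero in $(z_0,1/\mu]$.

*Proof.* Call a connected vertex set $S$ *heavy* if $\rho(\bar A[S])\ge\mu$. By (7), every edge is disjoint from some heavy set.

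We claim that two heavy sets are disjoint and nonadjacent. Otherwise, subdivide every edge and enlarge each heavy set by the midpoints of the edges meeting it. The resulting subtrees intersect pairwise. By the Helly property of subtrees, they have a common vertex. Some original edge then meets every heavy set, a contradiction.

Let $S,T$ be two such sets. Since $\mathcal G$ is a tree, $A(r)$ is diagonally similar, for $r>0$, to the symmetric matrix with entries $\sqrt{a_{ij}(r)a_{ji}(r)}$. Its second largest eigenvalue is thus real and continuous in $r$. At $z_0$, this eigenvalue is below one.

At $r=1/\mu$, we have $A(r)\ge\bar A/\mu$. The principal submatrix on $S\cup T$ is then block diagonal, and each block has an eigenvalue at least one. By Cauchy interlacing, the second eigenvalue of $A(r)$ is at least one. It therefore equals one somewhere in $(z_0,1/\mu]$. ∎

## 5. Optimal Convergence Rate

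### 5.1 Main Results

All infima below are over splittings of arbitrary finite depth.

**Theorem 1.** Let Assumption 1 hold. If $\mathcal G$ is undirected, then
$$\inf\rho_2=\begin{cases}0,&\text{if }\mathcal G\text{ has a cycle},\\[3pt] \displaystyle\min_{\{u,v\}\text{ an edge}}\rho\big(\bar A[\mathcal V\setminus\{u,v\}]\big),&\text{if }\mathcal G\text{ is a tree}.\end{cases}$$
For a general $\mathcal G$, we have $\inf\rho_2\le\rho(\bar A[\mathcal V\setminus U])$ whenever $U$ is the vertex set of a directed cycle.

*Proof.* Take $U$ from Lemma 4, or $U=\mathcal V$ from Lemma 5. Choose any $R>1/\rho(\bar A)$ with $R\,\rho(\bar A[\mathcal V\setminus U])<1$. For small $\eta>0$, Lemma 3 applies to the regular splitting
$$A^0(z)=\big((1-3\eta)z+\eta(z^2+z^3+z^4)\big)\bar A. \tag{8}$$
It gives a splitting with $\rho_2<1/R$, which proves all the upper bounds.

On a tree with $n\ge3$, Lemma 6 gives a positive eigenvalue in $[\mu,1/z_0)$, besides the eigenvalue $1/z_0$. Hence $\rho_2\ge\mu$. For $n=2$, this bound is trivial. ∎

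We next pass from eigenvalues to opinions started at $x(t)=s$, $t\le0$.

**Theorem 2.** Let Assumption 1 hold.

1. Suppose that $\mathcal G$ is undirected and has a cycle, or that it has a directed Hamiltonian cycle. Suppose that all $\lambda_i<1$ or all $\lambda_i=1$. Prescribe any $W^{(1)}$ with $0\le W^{(1)}\le W$ and $w^{(1)}_{ij}<w_{ij}$ on every arc. For every $\varepsilon\in(0,1)$, the weights $W-W^{(1)}$ can be distributed over finitely many past steps so that $\gamma<\varepsilon$. For every $s$, the limit opinions equal those of the comparison model.
2. If $\mathcal G$ is an undirected tree, then $\inf\gamma\ge\mu$. Equality holds when all susceptibilities are equal.
3. If some but not all $\lambda_i$ equal one, then $\inf\gamma=\rho(\bar A)$.

In particular, on an undirected network with $n\ge3$, we have $\inf\gamma=0$ if and only if there is a cycle and the susceptibilities are all below one or all equal to one.

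*Proof.* For the first statement, put
$$A^*(z)=\Lambda\Big(W^{(1)}z+\tfrac13(W-W^{(1)})(z^2+z^3+z^4)\Big),$$
$$A^0(z)=A^*(z)+(z^N-z^2)\operatorname{diag}(c_j).$$

Suppose that all $\lambda_i<1$. Then $\omega A^*(1)=\pi<\omega$, so we can fix $z_0>1$ with $\omega A^*(z_0)<\omega$. Choose
$$c_j=\frac{1-(\omega A^*(z_0))_j/\omega_j}{z_0^N-z_0^2}.$$
This gives $\omega A^0(z_0)=\omega$.

If $\Lambda=I$, that identity holds automatically with $z_0=1$. Put $\tau_j=(\pi(A^*)'(1))_j/\pi_j$ and choose $c_j=(\max_i\tau_i-\tau_j)/(N-2)$. Then $\pi(A^0)'(1)$ is a positive multiple of $\pi$.

In both cases $c_j\ge0$ and $c_j\to0$. For large $N$, the splitting $A^0$ is thus regular, with Perron zero $z_0$. Lemma 4 or Lemma 5 captures $\mathcal V$. For $R>\max(z_0,1/\varepsilon)$, Lemma 3 gives an $R$-clear splitting $A\equiv A^0$. It has the prescribed $W^{(1)}$, and Lemma 1 gives $\gamma<\varepsilon$.

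The limit satisfies $\bar x=\bar A\bar x+(I-\Lambda)s$. This determines it when all $\lambda_i<1$. When $\Lambda=I$, it makes $\bar x$ a consensus vector. Multiplying (2) by $\pi$ and differentiating at $z=1$ gives $\pi A'(1)(\bar x-s)=0$. Hence $\bar x=(\pi s)\mathbf1$, the usual DeGroot limit.

For the second statement, assume $n\ge3$, since otherwise the lower bound is trivial. Let $r$ be the zero from Lemma 6. Since $\rho(A(r))>1$ and $\omega>0$, we have $\omega A(r)\ne\omega$. Lemma 1 gives $\gamma\ge1/r\ge\mu$. If the susceptibilities are equal, (8) satisfies $A^0(z_0)=W$ and $\omega W=\omega$. The splittings constructed for Theorem 1 then also satisfy $\gamma<1/R$, which gives equality for all $n\ge2$.

For the third statement, $\rho(\bar A)<1$, so every splitting has $z_0>1$. If $\lambda_j=1$, then
$$(\omega A(z_0))_j\ge z_0\pi_j>\omega_j.$$
Lemma 1 gives $\gamma\ge1/z_0\ge\rho(\bar A)$. The memoryless model attains this bound. ∎

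The barrier on trees disappears when memory is combined with the secondary-neighbor influence of [2, Use Case 1].

**Corollary 1.** Let $(W_0,\Lambda)$ satisfy Assumption 1, with an undirected graph and $n\ge3$. Suppose that all $\lambda_i<1$ or all $\lambda_i=1$, and let $\beta\in(0,1)^n$. Consider the model
$$W^{(1)}=(I-\operatorname{diag}\beta)W_0,\qquad W^{(2)}=(\operatorname{diag}\beta)W_0^2.$$
Redistributing $W^{(2)}$ over finitely many lags $\ell\ge2$ can make $\gamma$ arbitrarily small, with the limit opinions of the comparison model.

*Proof.* The comparison graph joins agents at distance at most two, so it contains a triangle. The matrix $W^{(2)}$ is positive on all its arcs. Apply Theorem 2. ∎

### 5.2 An Example and the Scope of the Results

**Example 2.** Take $\Lambda=I$ and a path with an even number $n\ge4$ of agents. Give weight $1/4$ to each neighbor and the rest to the agent itself. Without memory, $\gamma=\cos^2(\pi/2n)$, where $\pi$ in this example denotes the usual constant.

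The middle edge attains (7). Each remaining segment has the Perron vector with entries $\cos((i-\frac12)\pi/(n-1))$, indexed from its outer end. Thus
$$\inf\gamma=\cos^2\frac{\pi}{2(n-1)}.$$
Memory of any depth gains no more than shortening the path by one agent. Now move an arbitrarily small amount of self-weight to an edge joining the two ends. The infimum drops to zero.

**Remark 2.** The acceleration concerns the eventual exponential rate. Let $\Lambda=I$, and let $s$ be the indicator of a nonempty proper set $S$. Let $v$ be a nonnegative Perron vector of $W[S]$, extended by zero and with largest entry one. Induction in (1) gives $x(t)\ge\rho(W[S])^tv$ for every splitting. For the splittings in the first part of Theorem 2, the maximum error is therefore at least
$$\rho(W[S])^t-\sum_{i\in S}\pi_i.$$
So a cohesive minority still forces a slow initial phase. Also, when all $\lambda_i<1$, the dominant mode remains present, in agreement with [2]. The initial history $x(t)=s$ does not excite it, but other histories can.

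## 6. Conclusion

On connected undirected networks with positive self-weights and susceptibilities, we determined the infimum of the second eigenvalue modulus over all finite memories. It is zero when there is a cycle and is given by (7) on a tree. For at least three agents, we also characterized when convergence from the innate opinions can be made arbitrarily fast in the asymptotic sense.

Several questions remain open. The construction uses the whole weight matrix and gives no estimate of the depth needed for a prescribed rate, or of its sensitivity to perturbations. For directed networks without a Hamiltonian cycle, Theorem 1 gives only an upper bound. On trees with unequal susceptibilities below one, we know $\inf\rho_2$ exactly but have only a lower bound for $\inf\gamma$.
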